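# Causes of Effects with Post-Treatment Covariates: Tight bounds, and exactly when they have a closed form

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a treatment benefits an individual cannot be observed, but the probability that it does can be bounded from experimental and observational data. Mueller, Li, and Pearl narrowed these bounds using covariates, under arbitrary confounding, on the condition that no covariate is a descendant of the treatment. We remove that condition. For every causal diagram and every set of finite-valued covariates, we give bounds on the probability of necessity and sufficiency (PNS) that are computable in polynomial time and are tight when confounding is unrestricted. They are never wider than the earlier bounds. They can be narrower exactly when some measured descendant of the treatment is not its child, and can then shrink the widest possible interval to a point. We also determine when the tight bounds can be written, like their predecessors, as a single formula. This is possible if and only if no two indirectly affected covariates can each be reached from the treatment while avoiding the other's parents.

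## 1 INTRODUCTION

Much of what a clinical trial records is measured after treatment begins. Such measurements may say a great deal about who benefits, but the treatment may have changed them, so they cannot be used to stratify the patients.

Consider a trial with 100 patients in each arm. A blood marker is measured a week after treatment. The drug can influence the marker only by causing or suppressing fever. Nothing is known about hidden common causes of fever, marker, and recovery.

| | Treated, recovered | Treated, not recovered | Untreated, recovered | Untreated, not recovered |
|---|---|---|---|---|
| No fever, high marker | 43 | 5 | 5 | 43 |
| No fever, low marker | 5 | 43 | 43 | 5 |
| Fever, high marker | 2 | 2 | 2 | 2 |

*Table 1: A trial with two post-treatment covariates. Counts are read as exact percentages.*

Half of each arm recovers, so the bounds of Tian and Pearl [22] put the share of beneficiaries between 0% and 50%. The covariate theorem of Mueller, Li, and Pearl [16] does not apply, because fever and marker are descendants of the treatment. Their mediator theorems do not apply either, because confounding has not been excluded.

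Yet the table is informative. Take the 43 treated patients who recovered with no fever and a high marker. Left untreated, each would either have had a fever or have kept the high marker. Only $2+5=7$ untreated patients in 100 fit that description and recover. At least 36 of the 43 therefore owe their recovery to the drug.

This paper turns that argument into tight bounds for any diagram and any covariates. It then identifies the diagrams in which these bounds have a closed form.

## 2 PRELIMINARIES AND RELATED WORK

We work with structural causal models [18]. The treatment $X$ takes values $x,x'$ and the outcome $Y$ takes values $y,y'$. The event that $Y$ would equal $y$ if $X$ were set to $x$ is written $y_x$.

**Definition 1 (Probabilities of causation [18, 22]).** The probabilities of necessity, of sufficiency, and of necessity and sufficiency are
$$\mathrm{PN}=P(y'_{x'}\mid x,y),\qquad \mathrm{PS}=P(y_x\mid x',y'),\qquad \mathrm{PNS}=P(y_x,y'_{x'}).$$

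For a set $C$ of non-descendants of $X$, the main theorem of Mueller, Li, and Pearl [16, Theorem 4] states that

$$\mathrm{PNS}\ge\sum_c P(c)\max\left\{\begin{array}{c}0\\ P(y_x|c)-P(y_{x'}|c)\\ P(y|c)-P(y_{x'}|c)\\ P(y_x|c)-P(y|c)\end{array}\right\},\tag{1}$$

$$\mathrm{PNS}\le\sum_c P(c)\min\left\{\begin{array}{c}P(y_x|c)\\ P(y'_{x'}|c)\\ P(x,y|c)+P(x',y'|c)\\ P(y_x|c)-P(y_{x'}|c)+P(x,y'|c)+P(x',y|c)\end{array}\right\}.\tag{2}$$

Stratified bounds of this kind go back to Kuroki and Cai [13]. Xie and Li [23] and Shu, Lei, and Li [21] extend them to multivalued treatments and outcomes, still for non-descendants. In [16, 21, 23], descendants enter only as mediators satisfying independence assumptions. The same is true of the chains studied by Dawid, Humphreys, and Musio [4].

Tight bounds can in principle be found by optimizing over response functions [1, 20, 24], and Bellot [2] studies when that program is linear. Its size is exponential in the number of parent configurations. A ten-valued variable with one ten-valued parent already has $10^{10}$ response functions. Rossetto and Antonucci [19] give reduced linear programs that assume only a causal order. Boushehrian et al. [3] prove that tight instrumental-variable bounds need exponentially many linear terms. A count of linear terms does not exclude a short nested formula, since (1) itself expands into exponentially many.

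Our starting point is that a missing arrow makes certain counterfactual events contradictory. This idea underlies Pearl's instrumental inequality [17], the bounds of Finkelstein and Shpitser [5], and the tests of Kwon and Roth [14] and of Kaido and Ponomarev [12]. Optimal transport is also an established tool of partial identification [8, 11]. Theorem 3 combines these two ideas. The criterion for closed forms, Theorems 8 and 9, requires most of the work.

**Setting.** The measured variables are $X$, $Y$, and a set $Z$ of covariates with finite ranges. The diagram $G$ is acyclic. It has an arrow between two measured variables whenever the first may affect the second directly or through unmeasured variables only. A *model* specifies
$$V=f_V(\text{parents of }V,\ U)$$
for every measured $V$, where $U$ collects all exogenous variables. Thus confounding is unrestricted, as it is in (1) and (2). Bounds are *tight* if the models that reproduce the data attain exactly the values between them. We assume that $Y$ is a descendant of $X$, since otherwise $\mathrm{PNS}=0$.

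## 3 BOUNDS WITH CAUSAL DIAGRAM

### 3.1 With arbitrary covariates $Z$

Let $C$ consist of the non-descendants of $X$ in $Z$. Let $W$ consist of $Y$ and the remaining covariates. A value of $W$ is called a *record*.

The observational study supplies $P(C,X,W)$. The experiment supplies $P(w_x,c)$ and $P(w_{x'},c)$, the frequencies seen in its two arms. Unlike $P(y_x|z)$, these are measurable even when $Z$ contains descendants.

A *stratum* $s$ is a value of $(C,X)$, where $X$ is the treatment the individual would choose. Put
$$\mu_s(w)=P(W_x=w,\ s),\qquad \nu_s(w)=P(W_{x'}=w,\ s).$$
By consistency, the data determine both:
$$\begin{aligned}\mu_{c,x}(w)&=P(c,x,w),&\mu_{c,x'}(w)&=P(w_x,c)-P(c,x,w),\\ \nu_{c,x'}(w)&=P(c,x',w),&\nu_{c,x}(w)&=P(w_{x'},c)-P(c,x',w).\end{aligned}$$
Expressions such as $\mu_s(y)$ denote marginals.

**Definition 2 (Remote variables, compatible records).** For $V\in W$, let $\mathrm{Pa}(V)$ be the set of its parents in $W$. Call $V$ *remote* if $X$ is not a parent of $V$. Records $w$ and $r$ are *compatible*, written $w\sim r$, if every remote $V$ satisfies
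$$w_{\mathrm{Pa}(V)}=r_{\mathrm{Pa}(V)}\ \Longrightarrow\ w_V=r_V.\tag{3}$$

A *pairing* for stratum $s$ is a nonnegative function $\pi(w,r)$ on compatible pairs, with marginals $\mu_s$ and $\nu_s$. Define
$$T_s(\gamma)=\max_{\text{pairings }\pi}\ \sum_{w\sim r}\pi(w,r)\,\gamma(w,r).\tag{4}$$
Let $\gamma_1$ be the indicator of $(w_Y,r_Y)=(y,y')$ and $\gamma_0$ the indicator of $(w_Y,r_Y)=(y,y)$. Set
$$LB_s=\mu_s(y)-T_s(\gamma_0),\qquad UB_s=T_s(\gamma_1).$$

**Theorem 3.** *For any diagram, any covariate set $Z$, and any data generated by a model,*
$$\sum_s LB_s\ \le\ \mathrm{PNS}\ \le\ \sum_s UB_s.\tag{5}$$
*These bounds are tight. They can be computed in time polynomial in the size of the diagram and of the nonzero entries of the data.*

*Summing only over the strata $(c,x)$ and dividing by $P(x,y)$ gives tight bounds on PN. Summing only over the strata $(c,x')$ and dividing by $P(x',y')$ gives tight bounds on PS.*

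The proof is in Appendix A, which also covers multivalued $X$ and $Y$.

With experimental data alone, (5) is tight with strata $s=c$, where $\mu_c(w)=P(w_x,c)$ and $\nu_c(w)=P(w_{x'},c)$. If instead $C$ is known to satisfy the back-door criterion for $X$ and $W$, then $P(w_x,c)=P(w|x,c)P(c)$, and (5) can be evaluated without an experiment.

The next theorem says when the descendants are worth measuring.

**Theorem 4.** *The interval (5) is contained in the interval (1)–(2) computed from $C$. If no variable is remote, the two coincide for all data. If some variable is remote, there are data for which (1)–(2) give $[0,\tfrac12]$ and (5) gives a single point.*

When $Z$ contains no descendant of $X$, no variable is remote. The theorem of Mueller, Li, and Pearl is therefore a special case of Theorem 3.

### 3.2 With one post-treatment covariate

Two common diagrams give short formulas. Write $a_+=\max\{a,0\}$.

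**Theorem 5.** *Let $W=\{M,Y\}$.*

*(a) If $X\to M\to Y$ and there is no arrow $X\to Y$, then $LB_s=(\mu_s(y)-\nu_s(y))_+$ and*
$$UB_s=\min\left\{\begin{array}{c}\mu_s(y),\quad \nu_s(y'),\\ \mu_s(y)+\nu_s(y')-\max_m[\mu_s(m,y)+\nu_s(m,y')],\\ P(s)-\max_m[\mu_s(m,y')+\nu_s(m,y)]\end{array}\right\}.$$

*(b) If $X\to Y\to M$ and there is no arrow $X\to M$, then $UB_s=\min\{\mu_s(y),\nu_s(y')\}$ and*
$$LB_s=\max\Big\{\sum_m(\mu_s(m,y)-\nu_s(m,y))_+,\ \sum_m(\nu_s(m,y')-\mu_s(m,y'))_+\Big\}.$$

The proof is in Appendix C. With a single stratum, part (b) is known in another guise. Reading $X$ as an instrument for $Y$, it bounds the share of compliers without monotonicity (see [10]).

### 3.3 Closed forms

Formulas (1), (2), and those of Theorem 5 keep their shape however many values the covariates take. We now ask which diagrams allow this.

**Definition 6 (Closed form).** An *index* is a symbol ranging over the values of one measured variable. The constants $x,x',y,y'$ may stand in place of indices. A *closed form* is a finite expression with no free index, built from:

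- entries of the data tables, addressed by indices;
- indicators that two indices are equal;
- real constants and arbitrary real functions of finitely many subexpressions;
- sums, products, maxima, and minima over an index.

It may depend on the diagram, but not on the ranges of the covariates.

**Definition 7 (Branching).** For $Q\subseteq W$, let $\mathrm{cl}(Q)$ be the set of $V\in W$ such that every directed path from $X$ to $V$, endpoint included, meets $Q$. The diagram *branches* if there are remote variables $V,V'\ne Y$ with
$$V\notin\mathrm{cl}(\mathrm{Pa}(V'))\quad\text{and}\quad V'\notin\mathrm{cl}(\mathrm{Pa}(V)).$$

This can be checked by one graph search per remote variable. A chain of mediators does not branch, whatever its length. Two separate pathways $X\to A\to V$ and $X\to A'\to V'$ do.

#### 3.3.1 Diagrams that do not branch

In this case the remote variables other than $Y$ can be numbered $V_1,\dots,V_k$ so that
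$$V_i\in\mathrm{cl}(\mathrm{Pa}(V_j))\quad\text{whenever } i\le j,\tag{6}$$
as Appendix D shows. For $0\le t\le k$, write $w\sim_t r$ if all of the following hold:

- $w$ and $r$ agree on $V_1,\dots,V_t$;
- $w_{\mathrm{Pa}(V_j)}\ne r_{\mathrm{Pa}(V_j)}$ for every $j>t$;
- if $Y$ is remote, (3) holds for $Y$.

Put $\rho=2^{k+2}$ and $K=(2\rho+1)^{k+1}$. A *list* $\sigma$ consists of $\rho$ records $r_1,\dots,r_\rho$ and $\rho$ integers $n_1,\dots,n_\rho\in\{0,\dots,K\}$. For $\gamma\in\{\gamma_0,\gamma_1\}$, define
$$\begin{aligned}F_t^\sigma(w)&=\max\big(\{0\}\cup\{n_i+\gamma(w,r_i):\ w\sim_t r_i\}\big),\\ H_t^\sigma(r)&=\min\big(\{K\}\cup\{F_t^\sigma(w)-\gamma(w,r):\ w\sim_t r\}\big).\end{aligned}$$

**Theorem 8.** *If the diagram does not branch, both tight bounds have closed forms. For $\gamma\in\{\gamma_0,\gamma_1\}$,*
$$T_s(\gamma)=\min_{\sigma_0}\sum_{v_1}\min_{\sigma_1}\cdots\sum_{v_k}\min_{\sigma_k}\ \sum_{w}\Big[\mu_s(w)\max_{t}F_t^{\sigma_t}(w)-\nu_s(w)\min_t H_t^{\sigma_t}(w)\Big],\tag{7}$$
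*where the last sum runs over the records with $V_1=v_1,\dots,V_k=v_k$.*

The proof is in Appendix D.

Formula (7) repeats the sum-of-minima pattern of (2) once for each remote covariate. It is a minimum of linear forms whose coefficients are at most $K+1$ in absolute value. An error of total size $\delta$ in $(\mu_s,\nu_s)$ therefore changes it by at most $(K+1)\delta$, whatever the ranges.

#### 3.3.2 Diagrams that branch

**Theorem 9.** *If the diagram branches, at least one of the two tight bounds on PNS has no closed form. This remains true when only strictly positive data are considered.*

The proof is in Appendix E. It uses no complexity-theoretic assumption. Together, Theorems 8 and 9 classify all diagrams: the tight interval has a closed form if and only if the diagram does not branch.

## 4 EXAMPLES

Each example uses experimental data only, with $C$ empty. In each, the Tian–Pearl interval is $[0,0.5]$.

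### 4.1 A MARKER MEASURED TOO LATE

In Table 1 the marker is the only remote variable. The introduction showed that $\mathrm{PNS}\ge0.36$. The following pairing attains that value.

1. Pair each fever patient with a patient of the same outcome in a cell of size 43 in the other arm.
2. Pair each patient in a cell of size 5 with an identical record in the other arm.
3. Pair the 36 patients left in each large cell according to their marker.

Pairing every patient with one of the opposite outcome in the same row gives $0.5$. The tight interval is thus $[0.36,0.5]$. Treating fever and marker as non-descendants in (1) would give the lower bound $0.38$, which is invalid.

### 4.2 A CONFOUNDED MEDIATOR

In the inflammation example of [16, Section 4.2], a pure mediator is present in 10% of each arm, and the recovery rate is one half in every cell. Assuming no confounding, the authors obtain $\mathrm{PNS}\le0.1$. If the same table comes from a trial, Theorem 5(a) gives
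$$\mathrm{PNS}\le0.5+0.5-(0.45+0.45)=0.1.$$
Their conclusion survives arbitrary confounding between inflammation and recovery.

### 4.3 TWO MEDIATORS THAT HELP ONLY TOGETHER

Let $X\to A\to B\to Y$ be a binary chain, with $x=y=1$. The records $(A,B,Y)=111$ and $010$ each have probability $0.47$ under treatment. So do $000$ and $101$ under control. Every other record has probability $0.01$. If only one mediator is measured, Theorem 5(a) gives the lower bound $0$.

To use both, encode a record as $(X\oplus A,\ A\oplus B,\ B\oplus Y)$. In both arms the codes $000$ and $111$ have probability $0.47$. A treated and an untreated record are compatible exactly when their codes differ in at most one place. For such a pair, the outcomes differ exactly when the codes are equal.

At most $0.03$ of the treated mass at $000$ can be paired with a different code, so $\mathrm{PNS}\ge0.44$. Pairing each rare code with the adjacent common code attains this value. Pairing equal codes attains $0.5$. The tight interval is $[0.44,0.5]$. By contrast, the mediator theorems of [16, 21] leave the lower bound unchanged.

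### 4.4 TWO PATHWAYS

Take the branching diagram with $X\to A\to V$, $X\to A'\to V'$, and $X\to Y$.

The treated arm is uniform on records $w_0,\dots,w_{2n-1}$. In $w_i$ we have $A=A'=0$, the variable $V$ is the odd member of $\{i,i+1\}$, and $V'$ is the even member. The untreated record $r_i$ has $(A,V,A',V')=(1,*,0,i)$ for even $i$ and $(0,i,1,*)$ for odd $i$, where $*$ is a further value. In both arms, recovery occurs exactly for odd $i$.

Then $w_i$ is compatible only with $r_i$ and $r_{i+1}$.

- If the untreated arm is uniform on $r_0,\dots,r_{2n-1}$, the only pairing joins $w_i$ to $r_i$, and $\mathrm{PNS}=0$.
- If it is uniform on $r_1,\dots,r_{2n}$, the only pairing joins $w_i$ to $r_{i+1}$, and $\mathrm{PNS}=0.5$.

Moving a mass of $1/(2n)$ changes the identified value from one extreme to the other. The stability that follows from Theorem 8 can therefore fail once the diagram branches.

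## 5 DISCUSSION

Stratification can be read as a rule for matching. A treated and an untreated record can describe the same person only if they agree on every non-descendant. Condition (3) is the general rule: any disagreement must be traceable to the treatment along a path of disagreements. Theorem 3 shows that the arrows impose nothing more.

Our tightness claims concern unrestricted confounding. If some confounding can also be excluded, (5) remains valid but need not be tight. It should then be intersected with bounds that use the extra assumptions, such as the mediator bounds of [16, 23].

Formula (7) settles the existence of a closed form, but it grows quickly with $k$, and we have not optimized its constants. Outside small cases like Theorem 5, the transportation problem (4) is the better way to compute. Sampling error can make (4) infeasible. In diagrams that do not branch, the right side of (7) stays finite and obeys the error bound above.

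## 6 CONCLUSION

Covariates need not be unaffected by the treatment to narrow the bounds on probabilities of causation, and they need not be unconfounded. For every covariate set, the tight bounds come from one pair of transportation problems per stratum, and they reduce to those of Mueller, Li, and Pearl for non-descendants. Descendants can help exactly when one of them is remote. The tight interval has a closed form exactly when the diagram does not branch.

## Appendix A: Proof of Theorem 3

In the following lemma, $X$ may take any number of values $x_1,\dots,x_n$, and $Y$ may have any finite range.

**Lemma 10.** *A distribution on tuples $(c,x_j,w^1,\dots,w^n)$ is the law of $(C,X,W_{x_1},\dots,W_{x_n})$ in some model if and only if $w^1,\dots,w^n$ are pairwise compatible with probability one.*

*Proof.* In a model, a remote $V$ is a function of $\mathrm{Pa}(V)$, $C$, and $U$. Setting $X$ changes neither $C$ nor $U$. This gives (3).

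Conversely, let $U$ be the tuple itself, and let $C$ and $X$ read their values from $U$. For $V\in W$, let $f_V$ return $w^i_V$ whenever the parents of $V$ have the values they take in $(c,x_i,w^i)$. On other inputs, let it return a fixed value.

If two indices $i\ne i'$ give the same parent values, then $X$ is not a parent of $V$, and $w^i,w^{i'}$ agree on $\mathrm{Pa}(V)$. By (3) they agree on $V$, so $f_V$ is well defined. Induction along a topological order gives $W_{x_i}=w^i$. ∎

Return to binary $X$. A model reproduces the data exactly when, for each $s$, the function
$$\pi_s(w,r)=P(s,\ W_x=w,\ W_{x'}=r)$$
has marginals $\mu_s$ and $\nu_s$. By Lemma 10, the families $(\pi_s)$ that arise are exactly the families of pairings, with no constraint linking different strata.

For any pairing,
$$P(y_x,y'_{x'},s)=\sum\pi_s\gamma_1=\mu_s(y)-\sum\pi_s\gamma_0.$$
The pairings form a compact convex set, so this quantity takes exactly the values in $[LB_s,UB_s]$. Summing over $s$ proves (5) and its tightness.

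The claims for PN and PS follow from
$$\mathrm{PN}\cdot P(x,y)=P(y_x,y'_{x'},x),\qquad \mathrm{PS}\cdot P(x',y')=P(y_x,y'_{x'},x').$$
Without observational data the same argument applies with $s=c$, taking $X$ to be an independent coin in the construction.

Finally, (4) is a linear program with one unknown for each compatible pair of records of positive mass. It can be built and solved in polynomial time. ∎

For multivalued $X$ and $Y$, the data are linear constraints on the distribution in Lemma 10. Any event in $(C,X,W_{x_1},\dots,W_{x_n})$ therefore has tight bounds given by a linear program, whose size is polynomial in that of the tables for fixed $n$.

## Appendix B: Proof of Theorem 4

If every pair of records is allowed, any coupling of the two outcome marginals extends to a pairing. The bounds for stratum $s$ then become the Fréchet bounds
$$(\mu_s(y)-\nu_s(y))_+\qquad\text{and}\qquad\min\{\mu_s(y),\nu_s(y')\}.$$

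Fix $c$. The differences $\mu_s(y)-\nu_s(y)$ in its two strata are $P(y,c)-P(y_{x'},c)$ and $P(y_x,c)-P(y,c)$. Since $a_++b_+=\max\{0,a+b,a,b\}$, the lower bounds add up to the $c$-term of (1). The upper bounds add up to
$$\min\{P(c,x,y),\ P(y'_{x'},c)-P(c,x',y')\}+\min\{P(y_x,c)-P(c,x,y),\ P(c,x',y')\}.$$
The four ways of choosing one term from each minimum give the four entries of (2), multiplied by $P(c)$.

Requiring compatibility can only shrink the interval, and it requires nothing when no variable is remote. This proves the first two claims.

For the third, let $C$ be constant and $X$ an independent fair coin. Let $Y$ be a fair coin in both arms. Then (1)–(2) give $[0,\frac12]$. Variables not mentioned below take one constant value in both arms.

- Suppose $Y$ is remote. Compatible records then agree on $Y$, so $\mathrm{PNS}=0$.
- Suppose $Y$ is not remote, $V$ is remote, and $Y\notin\mathrm{Pa}(V)$. Let $V=Y$ in both arms. Compatible records agree on $V$, so $\mathrm{PNS}=0$.
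- Suppose $Y$ is not remote, $V$ is remote, and $Y\in\mathrm{Pa}(V)$. Let $V=1$ under $x$ and $V=0$ under $x'$. Records of the two arms are compatible exactly when they differ on $Y$, so $\mathrm{PNS}=\frac12$.

A pairing exists in each case: pair equal records in the first two, and opposite outcomes in the third. By Lemma 10, the data come from a model. ∎

## Appendix C: Proof of Theorem 5

Drop the subscript $s$. Let $b$ be the mass a pairing puts on the outcomes $(y,y')$, and let $\delta=\mu(y)-\nu(y)$. The masses on $(y',y)$, $(y,y)$, and $(y',y')$ must then be $b-\delta$, $\mu(y)-b$, and $\nu(y')-b$.

(a) Records with equal outcomes are always compatible. Records with different outcomes are compatible exactly when they differ on $M$. The classes $(y,y')$ and $(y',y)$ use disjoint records in each arm. Hence $b$ is attainable exactly when
$$0\le b\le B\quad\text{and}\quad0\le b-\delta\le B',$$
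where $B$ and $B'$ are the largest masses that can be matched in these two classes.

By the max-flow min-cut theorem, $B$ is the least weight of a vertex cover in the bipartite graph joining different values of $M$. An independent set of that graph lies on one side or consists of the two copies of one value. Thus
$$B=\min\{\mu(y),\ \nu(y'),\ \mu(y)+\nu(y')-\max_m[\mu(m,y)+\nu(m,y')]\}.$$
Exchanging $y$ and $y'$ gives $B'$. The interval for $b$ is $[\delta_+,\min\{B,B'+\delta\}]$, which is the stated one.

(b) Records with different outcomes are always compatible. Records with equal outcomes must agree on $M$. Hence $b$ is attainable exactly when
$$0\le\mu(y)-b\le\sum_m\min\{\mu(m,y),\nu(m,y)\}$$
and
$$0\le\nu(y')-b\le\sum_m\min\{\mu(m,y'),\nu(m,y')\}.$$
Rearranging gives the result. ∎

## Appendix D: Proof of Theorem 8

Steps 3 to 5 adapt the linear-algebra method for set pairs and representative families [6, 7, 15].

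**Step 1: the numbering (6) exists.** For remote $V,V'\ne Y$, write $V\rightsquigarrow V'$ if $V'\notin\mathrm{cl}(\mathrm{Pa}(V))$. It suffices to show that this relation is acyclic, since any topological order then satisfies (6).

There are no loops, because every path from $X$ to a remote $V$ passes through $\mathrm{Pa}(V)$. There are no 2-cycles, because the diagram does not branch.

Suppose $A_1\rightsquigarrow\cdots\rightsquigarrow A_p\rightsquigarrow A_1$ is a shortest cycle, with $p\ge3$ and indices taken modulo $p$. The absence of 2-cycles gives $A_i\in\mathrm{cl}(\mathrm{Pa}(A_{i+1}))$ for all $i$. Since $G$ is acyclic, some $A_i$ is not a parent of $A_{i+1}$.

For this $i$, a path from $X$ to a member of $\mathrm{Pa}(A_i)$ that avoided $\mathrm{Pa}(A_{i+1})$ would extend to such a path to $A_i$, which is impossible. Hence $\mathrm{Pa}(A_i)\subseteq\mathrm{cl}(\mathrm{Pa}(A_{i+1}))$, and so
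$$\mathrm{cl}(\mathrm{Pa}(A_i))\subseteq\mathrm{cl}(\mathrm{Pa}(A_{i+1})).$$
It follows that $A_i\rightsquigarrow A_{i+2}$, which gives a shorter cycle, a contradiction.

**Step 2: splitting compatibility.** A *$t$-cell* is the set of all records with given values of $V_1,\dots,V_t$. By definition, $w\sim_t r$ implies $w\sim r$.

Conversely, let $w\sim r$, and let $t$ be the largest index for which they share a $t$-cell. We claim that $w\sim_t r$. By (3), a variable on which they differ is a child of $X$ or has a parent on which they differ. So if they agree on a set $Q$, they agree on $\mathrm{cl}(Q)$. If they agreed on $\mathrm{Pa}(V_j)$ for some $j>t$, then by (6) they would agree on $V_{t+1}$, contradicting the choice of $t$.

**Step 3: a matrix of low rank.** Let $a_j(w)$ be a real number that encodes $w_{\mathrm{Pa}(V_j)}$ injectively. Let $a_Y(w)$ do the same for $w_{\mathrm{Pa}(Y)}$. Put $\psi(w,r)=a_Y(w)-a_Y(r)$ if $Y$ is remote and $w_Y\ne r_Y$, and $\psi(w,r)=1$ otherwise. Define
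$$\Phi_t(w,r)=\psi(w,r)\prod_{j>t}\big(a_j(w)-a_j(r)\big).$$
Within a $t$-cell, $w\sim_t r$ holds exactly when $\Phi_t(w,r)\ne0$.

Fix $r_Y$. As $r$ varies, each of the at most $k+1$ factors, viewed as a function of $w$, stays in a space of dimension at most two. The columns $\Phi_t(\cdot,r)$ with this value of $r_Y$ therefore span a space of dimension at most $2^{k+1}=\rho/2$. In particular, $\Phi_t$ has rank at most $\rho$.

**Step 4: bounded integer scores.** Drop the subscript $s$. Linear programming duality gives
$$T(\gamma)=\min\Big\{\sum_w\mu(w)f(w)-\sum_r\nu(r)g(r)\ :\ f(w)-g(r)\ge\gamma(w,r)\text{ for all }w\sim r\Big\}.\tag{8}$$
We show that some optimal solution has all its *scores* $f(w),g(r)$ in $\{0,\dots,K\}$.

Adding a constant to all scores changes nothing, so nonnegative optimal solutions exist. Take one with the least sum of scores. Call a compatible pair *binding* if its constraint is an equality. The binding pairs are the edges of a bipartite graph on two copies of the set of records.

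Every component of this graph contains a zero score. Otherwise, lower all scores in that component slightly. Feasibility is preserved and binding pairs stay binding, so complementary slackness preserves optimality. This contradicts the least sum. Since $\gamma\in\{0,1\}$, all scores are therefore integers.

Define the *level* of a binding pair $(w,r)$ to be $g(r)$. Along a path of binding pairs, consecutive levels differ by at most one. The levels on a path thus form an interval of integers.

*Within a $t$-cell, the binding pairs with $w\sim_t r$ occupy at most $2\rho$ levels.* To see this, take such pairs $(w_i,r_i)$ with strictly increasing levels of the same parity. For $i<j$,
$$f(w_i)\le g(r_i)+1<g(r_j).$$
So $w_i\not\sim r_j$, and hence $\Phi_t(w_i,r_j)=0$. The matrix $(\Phi_t(w_i,r_j))$ is triangular with nonzero diagonal. By Step 3, there are at most $\rho$ such pairs for each parity.

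Let $N_t$ be the largest number of levels on a path of binding pairs inside one $t$-cell. In a $k$-cell every compatible pair satisfies $\sim_k$, so $N_k\le2\rho$.

For $t<k$, take a path inside a $t$-cell and delete from its interval of levels the at most $2\rho$ levels just counted. At most $2\rho+1$ runs of consecutive levels remain. For each run, a shortest subpath joining its lowest and highest levels visits exactly the levels of that run. No pair on this subpath satisfies $\sim_t$. By Step 2, each of its pairs agrees on $V_{t+1}$, so the subpath lies in a single $(t+1)$-cell. Hence
$$N_t\le2\rho+(2\rho+1)N_{t+1}.$$
This gives $N_0+1\le(2\rho+1)^{k+1}=K$.

Every nonzero score is joined to a zero score by a path of binding pairs. The pair containing the zero score has level $0$. All levels on the path are then at most $N_0-1$, and all scores are at most $N_0\le K$.

**Step 5: the formula.** The right side of (7) is a minimum over all ways of assigning a list to each $t$-cell, for $t=0,\dots,k$. The quantity minimized is the objective of (8) at
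$$f(w)=\max_tF_t^{\sigma_t}(w),\qquad g(r)=\min_tH_t^{\sigma_t}(r),$$
where each record uses the lists of the cells that contain it.

Every such $(f,g)$ is feasible. Indeed, if $w\sim r$, then $w\sim_t r$ for some $t$ by Step 2. The two records share the list $\sigma_t$, and
$$f(w)-g(r)\ge F_t^{\sigma_t}(w)-H_t^{\sigma_t}(r)\ge\gamma(w,r).$$
The right side of (7) is therefore at least $T(\gamma)$.

For the reverse inequality, take the optimal $(f^*,g^*)$ of Step 4 and fix a $t$-cell. For each value of $Y$, scan the records $r$ of the cell with that value in decreasing order of $g^*$. Keep $r$ if its column $\Phi_t(\cdot,r)$ lies outside the span of the columns already kept in that scan. By Step 3, at most $\rho$ records are kept in all. Pad them to $\rho$ records $r_i$ with arbitrary members of the cell, and set $n_i=g^*(r_i)$. This defines a list $\sigma$.

Feasibility and $f^*\ge0$ give $F_t^\sigma\le f^*$.

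Now suppose $w\sim_t r$ in the cell. The column of $r$ is a linear combination of kept columns with the same value of $Y$ and scores at least $g^*(r)$. Since $\Phi_t(w,r)\ne0$, one of these records $r_i$ has $\Phi_t(w,r_i)\ne0$. Then $w\sim_t r_i$ and $\gamma(w,r_i)=\gamma(w,r)$, so
$$F_t^\sigma(w)\ge g^*(r)+\gamma(w,r).$$
Together with $g^*\le K$, this gives $H_t^\sigma\ge g^*$ on the cell.

Choosing such a list in every cell yields $f\le f^*$ and $g\ge g^*$. The objective is then at most $T(\gamma)$, which proves (7).

Finally, $\rho$ and $K$ depend only on the diagram, and each $\sim_t$ is a Boolean combination of equalities between indices. So (7) and its sum over strata are built as in Definition 6. ∎

## Appendix E: Proof of Theorem 9

We construct two data sets that have different tight bounds but cannot be told apart by a given closed form. The last step adapts the locality method for logics with aggregation [9].

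**Step 1: the records.** Let $V,V'$ be as in Definition 7. Choose a directed path from $X$ to $V$ that avoids $\mathrm{Pa}(V')$, and one from $X$ to $V'$ that avoids $\mathrm{Pa}(V)$. Let $\Delta$ and $\Delta'$ be their sets of nodes other than $X$. Since $V$ and $V'$ are remote, $V'\notin\Delta$ and $V\notin\Delta'$. If $Y$ lies on exactly one of the paths, name the variables so that $Y\in\Delta$.

Two records are compatible whenever the set on which they differ is a union of directed paths from $X$, with $X$ omitted.

Form an auxiliary graph with vertices $(i,\epsilon)$, for $0\le i\le2n$ and $\epsilon\in\{0,1\}$. Join $(i,\epsilon)$ to $(i+1,\epsilon)$. The graph consists of two *strands*, each with $2n$ edges and $2n+1$ vertices. Call $i$ the *position* of a vertex, and call the vertex odd or even according to $i$.

Every covariate in $W$ takes the values $0,1,2,3$. In addition, the odd vertices are values of $V$ and the even vertices are values of $V'$. Define the following records, in which unmentioned covariates equal $0$.

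- For an edge $e$ with odd end $b$ and even end $d$, the record $w_e$ has $V=b$, $V'=d$, and $Y=y$.
- For an even vertex $d$, the record $r_d$ has $V'=d$ and all covariates in $\Delta$ equal to $1$. Its outcome is $y'$ if $Y\in\Delta$, and $y$ otherwise.
- For an odd vertex $b$, the record $r_b$ has $V=b$ and all covariates in $\Delta'$ equal to $2$. Its outcome is $y'$ if $Y\in\Delta'$, and $y$ otherwise.

If $d\in e$, then $w_e$ and $r_d$ differ exactly on $\Delta$, so they are compatible. If $d\notin e$, they differ on $V'$ but agree on $\mathrm{Pa}(V')$, so they are not. The same argument applies to odd vertices. Hence
$$w_e\sim r_v\iff v\in e.\tag{9}$$

**Step 2: two data sets.** In data set $\mathcal D_1$, *mark* the vertices $(0,0)$ and $(2n,0)$, which lie on one strand. In $\mathcal D_2$, mark $(0,0)$ and $(2n,1)$, which lie on different strands.

The edges of a strand can be matched to incident vertices so as to leave out any one prescribed vertex. Let $J$ be the size of the largest fractional matching of edges to incident unmarked vertices. Then $J=4n$ in $\mathcal D_2$. In $\mathcal D_1$ we have $J=4n-1$, because one strand has only $2n-1$ unmarked vertices.

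Let $(C,X)$ be uniform, and use the same $\mu,\nu$ in every stratum. We give masses in units. The normalizing factor will be the same for both data sets.

*Case 1: $Y$ lies on both paths.* Let $\mu=\nu$ put one unit on each $w_e$, and one on $r_v$ for each unmarked $v$. Pairing equal records is feasible.

The pairs with outcomes $(y,y')$ have the form $(w_e,r_v)$, so by (9) their mass is at most $J$. To attain $J$, use a maximum matching in both directions and pair the remaining records with themselves. Thus $UB=J$, which differs between the data sets.

*Case 2: $Y$ lies on neither path.* Let $\mu$ put one unit on each $w_e$. Let $\nu$ put one unit on $r_v$ for each unmarked $v$. Add to both $4n$ units on the record $u$ that has $Y=y'$ and every covariate equal to $3$. This record differs from the others everywhere, so it is compatible with all of them.

Any partial matching of edges to unmarked vertices extends to a pairing: pair the leftover records with $u$, and the rest of $u$ with itself. The mass on outcomes $(y,y)$ is the size of the matching. Thus $LB=4n-J$, which differs between the data sets.

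*Case 3: $Y\in\Delta\setminus\Delta'$.* Let $\mu$ put one unit on each $w_e$, and one on $r_d$ for each of the two marked vertices $d$. Let $\nu$ put one unit on every $r_v$.

Records of distinct even vertices differ only on the remote variable $V'$, so they are incompatible. Records of an even and an odd vertex differ exactly on $\Delta\cup\Delta'$, so they are compatible.

The records with outcome $y'$ are those of the $2n+2$ even vertices. The mass on outcomes $(y,y')$ is therefore $2n+2-\lambda$, where $\lambda\le2$ is the mass of marked records paired with themselves.

In $\mathcal D_2$ we can take $\lambda=2$ and match the edges to the remaining vertices.

In $\mathcal D_1$, the edges of the marked strand use $2n$ of its $2n+1$ vertex units, so $\lambda\le1$. The value $1$ is attained by pairing one marked record with itself and the other with an odd vertex of the second strand, and matching the edges to the remaining vertices.

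Thus $LB=2n$ in $\mathcal D_2$ and $LB=2n+1$ in $\mathcal D_1$.

In each case both data sets come from models, by Lemma 10. Which of the two bounds separates them depends only on the case, not on $n$.

To obtain strictly positive data, mix both data sets with the uniform tables, using the same small weight. The uniform tables are feasible, by pairing equal records. The value of a linear program is continuous in its right-hand side on the set where it is feasible and bounded, so the bounds still differ.

**Step 3: no closed form separates the data sets.** Let $\tau_j$ exchange $(i,0)$ and $(i,1)$ for every $i>j$, and fix all other values. It permutes the range of each variable. The *depth* of an expression is its largest number of nested sums, products, maxima, or minima over indices.

*Claim.* Let $E$ have depth at most $q$, and let $2^q\le j\le2n-2^q$. Let $\alpha$ assign values to the free indices of $E$, using no vertex whose position lies in the window $(j-2^q,\ j+2^q]$. Then
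$$E(\mathcal D_1,\alpha)=E(\mathcal D_2,\tau_j\alpha).$$

We use induction on the structure of $E$.

The map $\tau_j$ sends the marks of $\mathcal D_1$ to those of $\mathcal D_2$. It preserves adjacency and non-adjacency, except between positions $j$ and $j+1$, which $\alpha$ does not use. So the claim holds for table entries. It holds for equality indicators because $\tau_j$ is injective, and it passes to real functions of subexpressions.

Now let $E$ be a sum, product, maximum, or minimum of $E'$ over an index, and fix a value $v$ of that index. If $v$ is a vertex of position greater than $j$, put $j'=j-2^{q-1}$. Otherwise put $j'=j+2^{q-1}$.

The window for $j'$ and $q-1$ is $(j-2^q,j]$ in the first case and $(j,j+2^q]$ in the second. In either case it avoids both $\alpha$ and $v$. The maps $\tau_j$ and $\tau_{j'}$ differ only inside this window, so they agree on $\alpha$ and $v$. The induction hypothesis gives
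$$E'(\mathcal D_1,\alpha,v)=E'(\mathcal D_2,\tau_j\alpha,\tau_jv).$$
Since $\tau_j$ permutes the range of the index, the two sides of the claim combine the same multiset of numbers. This proves the claim.

Given a closed form of depth $q$, take $n=j=2^q$. By the claim it has the same value on $\mathcal D_1$ and $\mathcal D_2$. It therefore cannot equal the tight bound that differs between them. ∎
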